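# The Cost of Unshared Dimension-wise Information in Space-Partitioned Relative Entropy Coding of Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Space partitioning (He, Flamich and Hernández-Lobato, 2024) speeds up relative entropy coding (REC), but it chooses its partition from the mutual information of each dimension, which both parties must know. We determine the cost of dropping this assumption for Gaussian channels. We study codes that split the prior into log-concave cells and refine the cells by independent random draws, for any number of rounds. Suppose the channel carries $K$ nats in $d$ dimensions, and only the sender knows how they are divided. If the sender may examine $e^t$ draws on average, where $t\ge Cd\log K$, then the optimal worst-case overhead of such a code is

$$(d-1)\log\Big(1+\frac{K}{d^2t}\Big)\pm O(d).$$

The lower bound already holds for factorized targets. The matching code is exact and also handles unknown principal axes. In fixed dimension $d\ge3$, codes in this class need $\exp(\Omega(K^{(d-2)/(d-1)}))$ draws to reach the standard overhead $\log K+O(1)$, although polynomially many suffice when the dimension-wise information is shared. For a single round of partitioning, as in the original scheme, we also prove a lower bound that allows bins of any shape.

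## 1 Introduction

In relative entropy coding, a sender who knows a target distribution $Q$ helps a receiver produce one sample from it. The two parties share a prior $P$ and a source of randomness. If the sample carries $K$ nats of information about the sender's data, the Poisson functional representation (PFR) of Li and El Gamal (2018) has expected length at most

$$K+\log(K+1)+O(1). \tag{1}$$

The receiver needs to know only $P$ and $K$. However, the sender examines exponentially many candidates.

He et al. (2024) shorten this search by dividing the prior into bins, each with its own random stream, so that the sender can concentrate on bins near the target. They decide how finely to cut each axis from the mutual information along that axis. They present the sharing of this information as one of their contributions, and they also list it as a limitation, since it is unavailable in one-shot and non-factorized problems. As possible remedies they suggest overlapping mixture components, and writing the prior as a convolution.

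We ask how far any such remedy can go. PFR shows that the dimension-wise information is unnecessary when runtime is unlimited, so the answer must be a trade-off between length and search. Our contributions, all for Gaussian channels, are as follows.

- We define *partition codes*, which include the original scheme, both suggested remedies, and their recursive combinations. Runtime is the number of random draws examined.
- We prove that a fast partition code with log-concave cells must pay for the dimension-wise information in its message. In fixed dimension and with polynomial runtime, the overhead is at least $(d-1)(\log K-\log\log K)-O(1)$.
- We construct an exact code from repeated Gaussian convolutions. For runtime $e^t$ with $t\ge Cd\log K$, it matches our lower bound to within $O(d)$ nats, even when the principal axes are unknown.
- We prove a separate lower bound for one round of partitioning with arbitrary bins. When $Cd\log K\le t\le K/d^2$, it shows that recursion saves at least $2(d-1)\log d-O(d)$ nats.

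## 2 Preliminary

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge2$, $m=d-1$ and $K\ge3$. For $S\subseteq[d]$ and a vector $a$, we write $a(S)=\sum_{i\in S}a_i$.

**Gaussian channels.** The prior is $P=\mathcal N(0,I_d)$, with density $\varphi$. An *allocation* is a vector $a\in[0,\infty)^d$ with $\sum_i a_i=K$. Given an allocation and an orthogonal matrix $O$, put

$$\sigma=O\,\mathrm{diag}(e^{-a_1},\dots,e^{-a_d})\,O^\top,\qquad \rho=(I-\sigma^2)^{1/2}.$$

The sender observes $a$, $O$ and an independent $Y\sim\mathcal N(0,I_d)$. The target is $Q=\mathcal N(\rho Y,\sigma^2)$. A sample $Z\sim Q$ has marginal law $P$, and $I[Y;Z]=K$ for every fixed $(a,O)$. By symmetry of $(Y,Z)$, the density ratio is

$$r(z)=\frac{dQ}{dP}(z)=\frac{\kappa(Y\mid z)}{\varphi(Y)},$$

where $\kappa(\cdot\mid z)$ is the density of $\mathcal N(\rho z,\sigma^2)$.

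The target is *factorized* when $O=I$. Then $a_i$ is the mutual information in dimension $i$. Up to scaling, these are the channels in the toy experiments of He et al. Unless we say otherwise, the receiver knows only $d$ and $K$.

**PFR.** We use the following facts. Let a target have density at most $M$ with respect to a proposal, and KL divergence $D$ from it. Given i.i.d. proposal samples, PFR selects an index $k$ whose sample follows the target exactly. It satisfies $\mathbb E\log k\le D+2$ (Li and El Gamal, 2018), and it stops after examining at most $M+1$ samples on average (Maddison, 2016).

**Log-concave measures.** A probability measure is log-concave if it has a log-concave density on an affine subspace. Examples are Gaussians, restrictions of $P$ to convex sets, and point masses. Linear images and convolutions of log-concave measures are log-concave (Prékopa, 1973).

## 3 Relative Entropy Coding with Recursive Space Partitioning

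Space partitioning uses two operations: the sender pays to choose a part of the prior, and shared randomness picks something inside that part. We allow these operations to alternate any number of times.

### 3.1 Coding Scheme

A **partition code** is a random rooted tree together with a strategy for the sender. Each node $v$ carries a probability measure $P_v$, called its *cell*. The root is a split node with cell $P$.

1. A **split node** $v$ has countably many children $v_j$, all of them draw nodes. They have weights $w_j>0$ with $\sum_jw_jP_{v_j}=P_v$. Choosing $v_j$ costs $-\log w_j$ nats. The children's cells may overlap or coincide.
2. A **draw node** $u$ has its own random seed, independent of all other seeds and of the sender's data. The seed generates a single child $v$ whose random cell has mean $P_u$. This step costs no nats. The child is a **leaf** if its cell is a point mass, and a split node otherwise.

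The root may also have a free shared seed, which permits randomly shifted or rotated partitions. The *history* of a node consists of the root's seed, the choices leading to the node, and the seeds of the draws strictly above it. A node's cell, and its rule for splitting or drawing, may be any measurable function of its history.

The sender *opens* draw nodes one at a time to learn their seeds. A draw can be opened only after all draws above it. The sender may act adaptively, use private randomness and compute without limit. After opening $N$ draws, the sender transmits a leaf that has been reached, and the receiver outputs its point $Z$.

Let $\ell_v$ be the total cost of the path to $v$, and let $\ell$ be the cost of the transmitted leaf. The leaves satisfy Kraft's inequality, so $\ell$ is the length of a prefix code up to rounding. We call $N$ the **runtime** and define the **overhead** as

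$$s=\mathbb E[\ell-\log r(Z)].$$

The code is *exact* if $Z\sim Q$ given the sender's data, and then $s=\mathbb E\ell-K$. For a biased sender, $s$ also includes the loss in log-likelihood $K-\mathbb E\log r(Z)$.

A *one-round* code has a single split followed by draws of points. The scheme of He et al. is of this kind. The pair (bin $j$, local index $k$) has cell $P|_{B_j}$ and weight $\zeta_k/J$, where $J$ is the number of bins and $\zeta$ is the distribution used to code the index. A header that chooses among several partitions can be absorbed into the same split. Blockwise coding and step-by-step coding along a Gaussian diffusion use several rounds.

### 3.2 Codelength without Shared Dimension-wise Information

Consider exact partition codes for factorized targets whose cells are log-concave and which satisfy $\mathbb EN\le e^t$ for every allocation. Let $s^\star(d,K,t)$ be the infimum, over these codes, of the worst overhead over all allocations.

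**Theorem 3.1.** *If $t\ge Cd\log K$, then*

$$\Big|\,s^\star(d,K,t)-(d-1)\log\Big(1+\frac K{d^2t}\Big)\Big|\le Cd .$$

*The same formula holds if the code must handle every rotation $O$.*

We prove Theorem 3.1 in Appendix A.5. Its lower bound comes from the next statement, which needs neither exactness nor a condition on $t$. Let

$$\mathcal A=\Big\{a:\ a_i\ge1\text{ for all }i,\ \sum_ia_i=K\Big\}.$$

**Theorem 3.2.** *Let $K\ge2d$, and let the target be factorized, with allocation $A$ uniform on $\mathcal A$. Every partition code with log-concave cells, $\mathbb E\log N\le t$ and finite average overhead $s$ satisfies*

$$s\ \ge\ (d-1)\log\frac{K}{Cd^2\,(s+t+d\log d)} .$$

We prove Theorem 3.2 in Appendix A.2. The idea is to compare the cost $\ell_v$ of a node with its *gain* $g_v=\log\int r\,dP_v$. Nodes whose gain is far above their cost rarely exist. If the cost is far above the gain, there are more equally promising nodes than the sender can open, and the surplus is wasted.

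Hence the costs, which the receiver knows, track the gains along the entire transmitted path. We show that this gives enough independent approximate linear equations to confine $A$ to a small set, and that the message must pay for this confinement.

**Corollary 3.3.** *For exact partition codes with log-concave cells, the following hold as $K\to\infty$.*

1. *For fixed $d$ and fixed $\theta\ge Cd$, the optimal overhead with $K^\theta$ expected draws is $(d-1)(\log K-\log\log K)+O_{d,\theta}(1)$.*
2. *For fixed $d\ge3$, overhead $\log K+O(1)$ is attainable if and only if $t=\Omega(K^{(d-2)/(d-1)})$.*
3. *If $K^{1/3}\log K\le t\le cK$, then $s^\star(d,K,t)=\Theta(\sqrt{K/t})$ for some $d=\Theta(\sqrt{K/t})$. In particular, overhead $O(\log K)$ uniformly over all dimensions requires $t=\Omega(K/\log^2K)$.*

### 3.3 Generality of the Lower Bound

With several rounds, some condition on the cells is necessary. Otherwise a single draw could return the cell $\sum_k\zeta_k\delta_{Z_k}$, where the $Z_k$ are i.i.d. from $P$. The sender would obtain an entire PFR codebook and achieve (1) with $N=2$. Log-concavity prevents a cell from hiding a codebook in this way.

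With one round, no condition on the cells is needed.

**Theorem 3.4.** *Let $K\ge2d$, and let the target be factorized, with $A$ uniform on $\mathcal A$. Every one-round partition code with arbitrary cells, $\mathbb E\log N\le t$ and finite average overhead $s$ satisfies*

$$s\ \ge\ (d-1)\log\frac{K}{C\,(s+t+d\log K)} .$$

We prove Theorem 3.4 in Appendix A.3. It covers every partition, mixture and search heuristic in the scheme of He et al. Unlike Theorem 3.2, it has no factor $d^2$ in the denominator. Thus, for $Cd\log K\le t\le K/d^2$, one-round codes lose at least $2(d-1)\log d-O(d)$ nats to the best recursive code.

## 4 Attaining the Bound with Gaussian Convolutions

**Theorem 4.1.** *Let $t\ge C(d+\log K)$. There is an exact partition code with log-concave cells such that, for every allocation $a$ and rotation $O$,*

$$\mathbb EN\le e^t,\qquad s\le(d-1)\log\Big(1+\frac K{d^2t}\Big)+Cd .$$

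*If the receiver knows the multiset $\{a_1,\dots,a_d\}$, the same runtime is attainable with $s\le C\sqrt d$.*

We describe the code here and analyze it in Appendix A.4. An isotropic cell of width $e^{-\tau}$ around a typical target sample has gain close to

$$\Lambda_a(\tau)=\sum_i\min(a_i,\tau).$$

This function depends neither on $O$ nor on the order of the $a_i$. The sender describes it coarsely, and both parties then build a tree whose costs follow it.

### 4.1 The Tree

Put $\Delta=\log\lfloor e^{t/12}\rfloor$, so that $e^\Delta$ is an integer.

**Header.** Let $L_k$ be the sum of the $k$ smallest entries of $a$. The header is $(\lfloor L_k/\Delta\rfloor)_{k=1}^{m}$. Let $\mathcal H$ be the set of possible headers, and fix one allocation $\hat a$ for each. Since $\Lambda_a(\tau)=\min_{0\le k\le d}(L_k+(d-k)\tau)$, we have

$$\sup_{\tau\ge0}|\Lambda_a(\tau)-\Lambda_{\hat a}(\tau)|\le\Delta. \tag{2}$$

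**Cascades.** Let $n=\max\{1,\lfloor K/\Delta\rfloor-2\}$, and set $\tau_0=\lambda_0=0$. For $0<j<n$, define $\tau_j$ and $\lambda_j$ by

$$\Lambda_{\hat a}(\tau_j)=j\Delta,\qquad\lambda_j=(j+3)\Delta .$$

Set $\tau_n=\infty$, and let $\lambda_n$ be the least number at least $K$ for which $e^{\lambda_n-\lambda_{n-1}}$ is an integer. Then $\lambda_n\le K+\log2$, and each $e^{\lambda_{j+1}-\lambda_j}$ is an integer in $[1,e^{4\Delta}]$.

A *cascade* starts from $P$ at level $0$. A level-$j$ cell $\mathcal N(x,e^{-2\tau_j}I)$ splits into $e^{\lambda_{j+1}-\lambda_j}$ equally weighted copies. Each copy draws

$$x'\sim\mathcal N\big(x,(e^{-2\tau_j}-e^{-2\tau_{j+1}})I\big)$$

and becomes the level-$(j+1)$ cell $\mathcal N(x',e^{-2\tau_{j+1}}I)$. The $e^{\lambda_n}$ cells at level $n$ are points.

**The root.** For each header there are independent cascades indexed by $k\ge1$, with weights $1/(2|\mathcal H|k(k+1))$. Their first splits are merged into the root.

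The other half of the weight is reserved for a correction step. Tile $\mathbb R^d$ by cubes $B$ of diameter $e^{-K}$. For each cube and each $k\ge1$, there is a draw of a point from $P|_B$, with weight $P(B)/(2k(k+1))$.

### 4.2 Exact Sampler

The sender searches a cascade as follows. The level-$0$ cell is retained. A cell $v$ at level $0<j<n$ is retained if the preceding cell is retained and $|g_v-j\Delta|\le2\Delta$. All draws directly below retained cells are opened. Define

$$W=e^{-\lambda_n}\sum_{\text{reached leaves }z}r(z),\qquad V=W\,\mathbf 1\{W\le e^\Delta\},$$

$$\nu=\mathbb E\Big[\mathbf 1\{W\le e^\Delta\}\,e^{-\lambda_n}\sum_{\text{reached leaves }z}r(z)\,\delta_z\ \Big|\ Y\Big].$$

Every leaf has marginal law $P$, so $\nu\le Q$. The mass of $\nu$ is $\alpha=\mathbb E[V\mid Y]$.

1. With probability $\alpha$, run PFR over the cascades, using the density ratio $V/\alpha$. In the selected cascade, choose a reached leaf with probability proportional to $r$. Its law is $\nu/\alpha$.
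2. Otherwise, choose a cube $B$ with probability proportional to $(Q-\nu)(B)$. Open its draws in order, accepting a point $z$ with probability $\frac{d(Q-\nu)}{dP}(z)\big/\sup_Br$. The output has law $(Q-\nu)/(1-\alpha)$.

The overall output therefore has law $Q$.

## 5 Related Works

Known runtime lower bounds in the sampling model assume that every candidate is drawn from $P$ (Chatterjee and Diaconis, 2018; Goc and Flamich, 2024; Flamich and Wells, 2024; Flamich, 2025). Space partitioning escapes these bounds. The hardness result of Agustsson and Theis (2020) concerns restricted Boltzmann machines.

With unlimited runtime, the optimal codelength is now understood very precisely (Flamich et al., 2025; Hill et al., 2026; Li, 2026). Bounds that ignore runtime cannot exceed (1). To our knowledge, ours are the first lower bounds for partition-based REC that do.

Martinian et al. (2004) showed that, in several lossy source coding problems, knowing each coordinate's required precision only at the encoder is as good as sharing it. Harbuzova et al. (2026) bound the loss when only the encoder knows a quadratic distortion measure. Our result quantifies how this kind of universality fails for REC when the search must proceed through partitions.

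The closest lower bound we know is Chazelle's (1990) for orthogonal range reporting. On a pointer machine, polylogarithmic query time on $e^K$ points forces space to grow by a factor of order $(K/\log K)^{d-1}$. The logarithm of this factor is the overhead in Corollary 3.3(1). Our one-round proof uses the same principle, that boxes of very different shapes overlap little. In the recursive proof, Lemma A.5 uses the determinant exchange underlying valuated matroids (Dress and Wenzel, 1992). Lemma A.6 is a volume analogue of the bound $d!$ on the number of isolated solutions of $d$ multi-affine equations (Bernstein, 1975).

Our construction combines known tools. These are pruned tree encoding (Gallager, 1974), Gaussian increments for REC (Flamich et al., 2020; Theis et al., 2022), selection of whole ensembles (Deligiannidis et al., 2020; Phan and Khisti, 2025), and size-biased trees (Lyons et al., 1995). What we add is the header and branching schedule that meet the lower bound.

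## 6 Conclusions and Limitations

For Gaussian channels and partition codes with log-concave cells, we have determined the overhead without shared dimension-wise information to within $O(d)$ nats, whenever $t\ge Cd\log K$. No single round of mixtures removes this overhead. Repeated convolution reduces it as far as any code in the class can, and it also removes the need to share the principal axes.

There are three limitations. First, the lower bounds concern partition codes. They do not cover codes with correlated candidates, such as dithered lattices or polar codes (Kobus et al., 2024; Rowan et al., 2026). Second, runtime counts draws. This makes the lower bounds independent of computing power, but we do not analyze the arithmetic cost of our sampler. Third, because of the $O(d)$ error, Theorem 3.1 gives a nontrivial lower bound only when $K$ exceeds a large multiple of $d^2t$. It makes no numerical prediction for the 48-bit blocks used by He et al., and it leaves open the regime of many weakly informative dimensions.

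## References

- E. Agustsson and L. Theis. Universally quantized neural compression. *NeurIPS*, 2020.
- D. N. Bernstein. The number of roots of a system of equations. *Funct. Anal. Appl.*, 9, 1975.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.
- B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM*, 37, 1990.
- G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv preprint, 2020.
- A. Dress and W. Wenzel. Valuated matroids. *Adv. Math.*, 93, 1992.
- G. Flamich. Data compression with relative entropy coding. arXiv:2506.16309, 2025.
- G. Flamich, M. Havasi and J. M. Hernández-Lobato. Compressing images by encoding their latent representations with relative entropy coding. *NeurIPS*, 2020.
- G. Flamich, S. M. Sriramu and A. B. Wagner. The redundancy of non-singular channel simulation. arXiv:2501.14053, 2025.
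- G. Flamich and L. Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.
- R. G. Gallager. Tree encoding for symmetric sources with a distortion measure. *IEEE Trans. Inf. Theory*, 20, 1974.
- D. Goc and G. Flamich. On channel simulation with causal rejection samplers. arXiv:2401.16579, 2024.
- A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
- J. He, G. Flamich and J. M. Hernández-Lobato. Accelerating relative entropy coding with space partitioning. *NeurIPS*, 2024. arXiv:2405.12203.
- S. Hill, F. Alajaji, T. Linder and G. Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.
- S. Kobus, L. Theis and D. Gündüz. Gaussian channel simulation with rotated dithered quantization. arXiv:2407.12970, 2024.
- C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.
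- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.
- R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of L log L criteria for mean behavior of branching processes. *Ann. Probab.*, 23, 1995.
- C. J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, 2016.
- E. Martinian, G. Wornell and R. Zamir. Source coding with encoder side information. arXiv:cs/0412112, 2004.
- B. Phan and A. Khisti. Channel simulation and distributed compression with ensemble rejection sampling. 2025.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
- J. Rowan, B. Phan and A. J. Khisti. Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067, 2026.
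- L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.

## A Proofs and Derivations

### A.1 Lemmas for Arbitrary Partition Codes

In this subsection the cells are arbitrary, $O=I$, and the allocation $A$ may have any law. Define

$$p_v(y)=\int\kappa(y\mid z)\,P_v(dz),\qquad g_v=\log\frac{p_v(Y)}{\varphi(Y)},\qquad b_v=\ell_v-g_v .$$

The density $p_v$ depends on $A$. We call $b_v$ the *slack* of $v$. The root has slack $0$. "The path" means the path to the transmitted leaf, and $b^*$ is that leaf's slack. Thus $s=\mathbb Eb^*$.

**Lemma A.1.** *Let $\mathcal V$ be the set of all leaves, or of all nodes at one depth. Then $\sum_{v\in\mathcal V}e^{-\ell_v}\le1$. For nonnegative functions $\Phi_v$ determined by the history of $v$,*

$$\mathbb E\sum_{v\in\mathcal V}e^{-b_v}\Phi_v(A,Y)=\mathbb E\sum_{v\in\mathcal V}e^{-\ell_v}\int p_v(y)\Phi_v(A,y)\,dy .$$

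*In particular, $\mathbb Ee^{-b^*}\le1$, $s\ge0$ and $\mathbb E|b^*|\le s+2$.*

*Proof.* The first claim is Kraft's inequality. For the identity, integrate out $Y$, which has density $\varphi$ and is independent of $A$ and the tree. Taking $\Phi_v=1$ gives $\mathbb Ee^{-b^*}\le1$. The remaining claims follow from Jensen's inequality and from $|x|\le x+2e^{-x}$. ∎

**Lemma A.2.** *Let $\bar b\ge0$ be the largest slack on the path. If $\mathbb E\log N\le t$, then $\mathbb E\bar b\le s+2t+\log5$.*

*Proof.* For a node $v$, let $W_v=\sum_we^{b_v-b_w}$, where $w$ ranges over the leaves at or below $v$. The quantity $e^{-b_v}=e^{-\ell_v}\int r\,dP_v$ is preserved when summed over the children of a split, and it is preserved in conditional mean at a draw. Truncating the tree at a finite depth and using monotone convergence gives

$$\mathbb E[W_v\mid A,Y,\text{history of }v]\le1 .$$

Let $u_k$ be the $k$-th draw opened, and let $u_k'$ be its child. When the sender decides to open $u_k$, no seed at or below $u_k$ has been seen. These seeds therefore still have their original joint law. Conditionally on what the sender knows at that moment, both $W_{u_k}$ and $W_{u'_k}$ have mean at most $1$. Hence

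$$U=e^{-b^*}+\sum_{k\le N}k^{-2}(W_{u_k}+W_{u_k'})$$

has mean at most $1+\pi^2/3<5$.

Every node $v$ on the path is the root, some $u_k$ or some $u_k'$. In each case $e^{b_v-b^*}\le N^2U$. So $\bar b\le b^*+2\log N+\log U$, and Jensen's inequality finishes the proof. ∎

**Lemma A.3.** *Let $H>0$ be an integrable random variable with $\mathbb E[e^{-b^*}\mathbf 1\{H\le h\}]\le(h/K')^m$ for all $h>0$. Then*

$$s\ge m\log\frac{K'}{e\,\mathbb EH}.$$

*Proof.* Integrate the hypothesis against $\theta e^{-\theta h}\,dh$, with $\theta=m/\mathbb EH$. This gives

$$\mathbb Ee^{-b^*-\theta H}\le \frac{m!}{(\theta K')^m}\le\Big(\frac{\mathbb EH}{K'}\Big)^m.$$

By Jensen's inequality, the left side is at least $e^{-s-m}$. ∎

### A.2 Proof of Theorem 3.2

We first turn the slack bounds into approximate linear equations for $A$. We then show that these equations have full rank, and finally we bound the volume of their solutions. We need one standard fact.

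**Lemma A.4.** *Let $f$ be a log-concave density on $\mathbb R^k$, $1\le k\le d$, with covariance $\Sigma$. Then*

$$\big|\log\|f\|_\infty+\tfrac12\log\det\Sigma\big|\le Cd\log d,\qquad 1\le\|f\|_\infty^{1/2}\int\sqrt f\le2^d .$$

*Proof.* The first claim is affine invariant, so assume that $f$ has mean $0$ and covariance $I$. Then $\|f\|_\infty\le2^{8k}k^{k/2}$ (Lovász and Vempala, 2007, Theorem 5.14). Also, $-\log\|f\|_\infty$ is at most the differential entropy of $f$, which is at most $\frac k2\log(2\pi e)$.

For the second claim, $1=\int f\le\|f\|_\infty^{1/2}\int\sqrt f$. For its upper bound, integrate $\sqrt{f(x)f(x_0)}\le f((x+x_0)/2)$ over $x$, and take the supremum over $x_0$. ∎

**Step 1: Express the slack through covariances.** Let $\Sigma_v$ be the covariance of $P_v$. For $S\subseteq[d]$, define

$$\beta_v(S)=-\tfrac12\log\det(\Sigma_v)_{S,S}\in(-\infty,\infty],\qquad F_v(S)=A(S^c)+\beta_v(S)-\ell_v,$$

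with $\beta_v(\emptyset)=0$. We claim that there is a random $\delta>0$, with $\mathbb E\delta\le C(s+t+d\log d)$, such that almost surely the following hold along the path.

- **(a)** $|\min_SF_v(S)|\le\delta$ at every node $v$.
- **(b)** If $v$ is a child of a split node $u$, then $F_v(S)\le F_u(S)+\delta$ for all $S$.
- **(c)** If $v$ is the child of a draw node $u$, then $F_u(S)\le F_v(S)+\delta$ for all $S$.

The density $p_v$ is log-concave with covariance $\rho\Sigma_v\rho+\sigma^2$. Expanding in principal minors gives

$$\det(\rho\Sigma_v\rho+\sigma^2)=\sum_Se^{-2\beta_v(S)-2A(S^c)}\prod_{i\in S}(1-e^{-2A_i}).$$

Since $A_i\ge1$, each product lies in $[2^{-d},1]$. Lemma A.4 therefore gives

$$\log\|p_v\|_\infty=\ell_v+\min_SF_v(S)+O(d\log d).$$

Writing $D_v=\log(\|p_v\|_\infty/p_v(Y))\ge0$, we obtain

$$\min_SF_v(S)=D_v-b_v+\log\varphi(Y)+O(d\log d). \tag{3}$$

Suppose $v$ is a child of weight $w$ of a split node $u$, so that $wP_v\le P_u$. If $\beta_u(S)<\infty$, the $S$-marginal of $P_u$ has a density $f_u$. The $S$-marginal of $P_v$ then has a density bounded by $\|f_u\|_\infty/w$. By Lemma A.4,

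$$\beta_v(S)\le\beta_u(S)-\log w+O(d\log d).$$

Since $\ell_v=\ell_u-\log w$, property (b) holds whenever $\delta\ge Cd\log d$.

Now suppose $v$ is the child of a draw node $u$. If $\beta_u(S)=\infty$, the $S$-marginal of $P_u$ lies on a proper affine subspace. Almost surely the same is true of $P_v$, so $\beta_v(S)=\infty$.

Otherwise, let $f_u$ and $f_v$ be the densities of the $S$-marginals, with $f_v=0$ if that marginal is singular. Averaging over the seed of $u$ gives $\mathbb Ef_v\le f_u$ almost everywhere. Hence $\mathbb E\int\sqrt{f_v}\le\int\sqrt{f_u}$. By Lemma A.4, each of these integrals equals $e^{-\beta/2+O(d\log d)}$ for the corresponding $\beta$. It follows that

$$R_v=\sum_{S:\,\beta_u(S)<\infty}e^{(\beta_u(S)-\beta_v(S))/2}$$

has mean at most $e^{Cd\log d}$, given the history of $u$. Set $R_v=0$ for nodes that are not children of draws.

Define

$$U'=\sum_{j\ge0}(j+1)^{-2}\sum_{v\text{ at depth }j}e^{-b_v}\big(e^{D_v/2}+R_v\big).$$

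We bound its mean by Lemma A.1. For the first term, $\int p_v\,(\|p_v\|_\infty/p_v)^{1/2}\le2^d$. For the second, $\ell_v=\ell_u$ and $R_v$ does not depend on $Y$. Therefore $\mathbb EU'\le e^{Cd\log d}$.

Put $\Gamma=\log(9N^2U')$, so that $\mathbb E\Gamma\le2t+Cd\log d$. The path has depth at most $2N$, so each of its nodes satisfies

$$0\le\log\big(e^{D_v/2}+R_v\big)\le\Gamma+b_v .$$

At the root this gives $\Gamma\ge0$. At every node of the path it gives

$$-\Gamma\le b_v\le\bar b,\qquad D_v\le2(\Gamma+\bar b),\qquad R_v\le e^{\Gamma+\bar b}.$$

The first two bounds and (3) give (a), and the third gives (c), with

$$\delta=C(\bar b+\Gamma+|Y|^2+d\log d).$$

Lemma A.2 gives the claimed bound on $\mathbb E\delta$.

**Step 2: Show that the equations have full rank.**

**Lemma A.5.** *Let $L$ be a positive semidefinite $d\times d$ matrix. Put $\psi(S)=-\frac12\log\det L_{S,S}$ and $\psi_*=\min_S\psi(S)$. Let $h\ge0$, and let $x\in\mathbb R^d$ satisfy $x(S)=0$ whenever $\psi(S)\le\psi_*+h+\log(2^dd!)$. Then $|S\cap\operatorname{supp}x|$ is the same for all $S$ with $\psi(S)\le\psi_*+h$.*

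*Proof.* Write $L=G^\top G$ with $G$ square, and let $M=[\,G\mid I\,]$. For a $d$-subset $B$ of its $2d$ columns, let $\mu(B)=|\det M_B|$. By the Cauchy–Binet formula,

$$e^{-2\psi(S)}=\sum_{B:\,B\cap[d]=S}\mu(B)^2,$$

and the sum has at most $2^d$ terms. Let $B_0$ maximize $\mu$, with value $\mu_0\ge1$. Then $\mu_0\le e^{-\psi_*}\le2^{d/2}\mu_0$.

Extend $x$ by zeros to $[2d]$. If $\mu(B)\ge2^{-d/2}e^{-h}\mu_0/d!$, then $\psi(B\cap[d])\le\psi_*+h+\log(2^dd!)$. The hypothesis thus gives

$$x(B)=0\quad\text{whenever}\quad\mu(B)\ge2^{-d/2}e^{-h}\mu_0/d!. \tag{4}$$

Take $S$ with $\psi(S)\le\psi_*+h$. There is a set $B$ with $B\cap[d]=S$ and $\mu(B)\ge2^{-d/2}e^{-h}\mu_0$. Let $E=M_{B_0}^{-1}M_B$, with rows indexed by $B_0$ and columns by $B$. By Cramer's rule, $\mu_0|E_{ij}|$ is the absolute determinant of $M_{B_0}$ with column $i$ replaced by column $j$. In particular, $|E_{ij}|\le1$.

Expanding $\det E$, we find a bijection $\pi:B_0\to B$ with

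$$\prod_{i\in B_0}|E_{i,\pi(i)}|\ge2^{-d/2}e^{-h}/d! .$$

Each factor is at most $1$, so each factor obeys the same lower bound. Hence (4) applies to $B_0$ and to every set $(B_0\setminus\{i\})\cup\{\pi(i)\}$. Subtracting the two equations gives $x_{\pi(i)}=x_i$. Therefore $|S\cap\operatorname{supp}x|=|B_0\cap\operatorname{supp}x|$, which does not depend on $S$. ∎

Given a function $\gamma:2^{[d]}\to\mathbb R$, call $a\in\mathbb R^d$ **$h$-pinned by $\gamma$** if

- $a(S^c)+\gamma(S)\ge-h$ for all $S$, and
- the indicator vectors of the sets $S$ with $a(S^c)+\gamma(S)\le h$ affinely span $\mathbb R^d$.

This property is preserved when $h$ increases. For each leaf $w$, define

$$\gamma_w(S)=\min_{v\text{ on the path to }w}\big(\beta_v(S)-\ell_v\big).$$

This is finite because the root contributes $0$. It is determined by the history of $w$ and does not involve $A$.

We claim that $A$ is $H$-pinned by the function $\gamma$ of the transmitted leaf, where

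$$H=4\delta+\log(2^dd!).$$

Since $A(S^c)+\gamma(S)=\min_vF_v(S)$, the first condition follows from (a).

For the second condition, call $S$ *tight at $v$* if $F_v(S)\le\min F_v+3\delta$. The set $[d]$ minimizes $F_v$ at the root, and $\emptyset$ minimizes it at the leaf. Consecutive nodes always share a tight set. At a split, the parent's minimizer is tight at the child, by (a) and (b). At a draw, the child's minimizer is tight at the parent, by (a) and (c).

Suppose the indicators of the sets with $\min_vF_v(S)\le H$ lie in an affine hyperplane. These sets include $\emptyset$, so some $x\ne0$ satisfies $x(S)=0$ on all of them. At each node of the path, apply Lemma A.5 with $L=\sigma^{-1}\Sigma_v\sigma^{-1}$ and $h=3\delta$. Here $\psi(S)=F_v(S)+\ell_v-K$, so the lemma's hypothesis follows from (a) and the definition of $H$.

We conclude that $|S\cap\operatorname{supp}x|$ is constant over the tight sets of each node. Since consecutive nodes share a tight set, it is constant along the whole path. Comparing $[d]$ with $\emptyset$ gives $x=0$, a contradiction.

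**Step 3: Bound the volume of the solutions.**

**Lemma A.6.** *For every $\gamma$ and every $h>0$, the set of $h$-pinned points has volume at most $d!\,(Ch)^d$.*

*Proof.* For each pinned $a$, choose sets $S_0,\dots,S_d$ with $a(S_j^c)+\gamma(S_j)\le h$ such that the vectors $q_j=\mathbf 1_{S_j^c}$ are affinely independent. Take the first such choice in a fixed order. Define

$$T_a=\Big\{\sum_j\theta_jq_j:\ \sum_j\theta_j=1,\ \theta_j\ge\frac1{2(d+1)}\Big\}\subseteq[0,1]^d .$$

This is a half-size copy of a simplex with integer vertices, so $\operatorname{vol}T_a\ge2^{-d}/d!$.

Fix $p\in[0,1]^d$, and let $E_p$ be the set of pinned $a$ with $p\in T_a$. If $E_p$ is nonempty, fix $a\in E_p$ and its vectors $q_j$. For any $a'\in E_p$, the first pinning condition for $a'$ gives

$$y_j:=\langle q_j,a'-a\rangle+2h\ge0,\qquad j=0,\dots,d.$$

Averaging with the coefficients $\theta_j$ of $p$ gives $\langle p,a'-a\rangle\ge-2h$. Exchanging the roles of $a$ and $a'$ gives $\langle p,a'-a\rangle\le2h$. Thus $\sum_j\theta_jy_j\le4h$, and so

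$$\sum_jy_j\le R:=8(d+1)h.$$

The affine map $a'\mapsto(y_j-y_0)_{j=1}^d$ has a nonzero integer determinant, so it does not decrease volume. It sends $E_p$ into the simplex whose vertices are $-R\mathbf 1$ and $R$ times the standard basis vectors. Hence

$$\operatorname{vol}E_p\le(d+1)R^d/d!\le(Ch)^d .$$

By Fubini's theorem,

$$\frac{2^{-d}}{d!}\operatorname{vol}\{a\text{ pinned}\}\le\int_{[0,1]^d}\operatorname{vol}E_p\,dp\le(Ch)^d. \qquad ∎$$

**Step 4: Derive the overhead.** Parametrize the hyperplane $\sum_ia_i=K$ by its first $m$ coordinates. If $a$ is $h$-pinned, changing its last coordinate by at most $h$ gives a $2h$-pinned point. By Lemma A.6, the $h$-pinned points of the hyperplane therefore have $m$-dimensional volume at most $d!\,(Ch)^m$.

The set $\mathcal A$ has volume $(K-d)^m/m!\ge(K/2)^m/m!$, and $d!\,m!\le d^{2m}$. For every fixed $\gamma$, it follows that

$$\Pr(A\text{ is }h\text{-pinned by }\gamma)\le(Cd^2h/K)^m .$$

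The allocation $A$ is independent of the tree. Step 2 and Lemma A.1 now give

$$\mathbb E\big[e^{-b^*}\mathbf 1\{H\le h\}\big]\le\mathbb E\sum_{\text{leaves }w}e^{-b_w}\mathbf 1\{A\text{ is }h\text{-pinned by }\gamma_w\}\le(Cd^2h/K)^m .$$

Since $\mathbb EH\le C(s+t+d\log d)$, Lemma A.3 proves the theorem. ∎

### A.3 Proof of Theorem 3.4

Let $u^*$ be the draw node on the path, and put

$$H=d\log K+\max\{0,\ \ell-K,\ K-\log p_{u^*}(Y)\}.$$

**Bound $\mathbb EH$.** At a leaf $v$, the density $p_v$ is Gaussian with maximum $e^K(2\pi)^{-d/2}$. Let $D^*\ge0$ be the value of $\log(\|p_v\|_\infty/p_v(Y))$ at the transmitted leaf. Then

$$\ell-K=b^*-D^*+|Y|^2/2 .$$

Lemmas A.1 and A.4 give $\mathbb Ee^{-b^*+D^*/2}\le2^d$, so $\mathbb ED^*\le2s+2d\log2$. Hence $\mathbb E|\ell-K|\le C(s+d)$. Moreover,

$$K-\log p_{u^*}(Y)=(K-\ell)+b_{u^*}-\log\varphi(Y).$$

With Lemma A.2, we obtain $\mathbb EH\le C(s+t+d\log K)$.

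**Show that one bin serves few allocations.** Fix $h\ge d\log K$ and a draw node $u$ with $\ell_u\le K+h$. The splitting rule gives $P_u\le e^{K+h}P$. Making the dependence on the allocation explicit, define

$$\mathcal Y_a=\{y:p_u^a(y)\ge e^{K-h}\},\qquad \chi_a(z)=\int_{\mathcal Y_a}\kappa_a(y\mid z)\,dy\in[0,1].$$

The set $\mathcal Y_a$ has volume at most $e^{h-K}$. For two allocations $a,a'$ and any $y,y'$,

$$\int\kappa_a(y\mid z)\,\kappa_{a'}(y'\mid z)\,P(dz)\le e^{\sum_i\min(a_i,a_i')}=e^{K-\|a-a'\|_1/2}.$$

To see this, in each coordinate bound the wider Gaussian factor by its maximum. The other factor then integrates to a value of the standard normal density, which is at most $1$. Combining these bounds gives

$$\int\chi_a\chi_{a'}\,dP_u\le e^{3h-\|a-a'\|_1/2}.$$

If $\|a-a'\|_1>10h$, the right side is at most $e^{-2h}\le K^{-2m}$. Comparing volumes in the first $m$ coordinates also gives, for every $a$,

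$$\Pr(\|A-a\|_1\le10h)\le\varepsilon:=(40h/K)^m.$$

Let $\theta_u=\mathbb E_A\int\chi_A\,dP_u$. Apply Jensen's inequality, and separate near and far pairs of independent allocations. This gives

$$\theta_u^2\le\int(\mathbb E_A\chi_A)^2\,dP_u\le\varepsilon\theta_u+K^{-2m}\le\varepsilon\theta_u+\varepsilon^2.$$

Therefore $\theta_u\le2\varepsilon$.

**Derive the overhead.** Bound the transmitted leaf's contribution by the sum over all leaves, and average over each leaf's seed. Lemma A.1 then gives

$$\mathbb E\big[e^{-b^*}\mathbf 1\{H\le h\}\big]\le\mathbb E\sum_{u:\,\ell_u\le K+h}e^{-\ell_u}\theta_u\le(80h/K)^m .$$

For $h<d\log K$ the left side is zero. Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 4.1

Exactness was shown in Section 4.2. Fix $a$ and $O$. By the assumption on $t$, we have $\Delta\ge t/13$ and $\Delta\ge C_0(d+\log K)$, where $C_0$ is as large as we need. In particular, $n\le K\le e^\Delta$.

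**Count the headers.** Let $\mathcal L(K)\subset\mathbb R^m$ be the set of vectors $(L_1,\dots,L_m)$ arising from allocations of total $K$. Its volume is $K^m/(m!\,d!)$, because sorted allocations form a $1/d!$ fraction of the simplex. Different headers correspond to disjoint cubes of side $\Delta$ that meet $\mathcal L(K)$.

Moving $L_1,\dots,L_m$ by at most $\Delta$ changes each increment $L_i-L_{i-1}$ by at most $2\Delta$. Adding $4i\Delta$ to the $i$-th increment makes the increments nonnegative and sorted again. All the cubes therefore lie in one translate of $\mathcal L(K+2d(d+1)\Delta)$. Since $m!\,d!\ge(d/2e)^{2m}$,

$$|\mathcal H|\le\frac{(K/\Delta+2d(d+1))^m}{m!\,d!}\le\Big(C\Big(1+\frac K{d^2t}\Big)\Big)^m . \tag{5}$$

**Show that the correction step is rare.** Given $Y$, define a law $\mathsf S$ on cascades with one marked leaf by weighting each leaf $z$ by $e^{-\lambda_n}r(z)$. This is a probability law. Under it, seeds off the marked path keep their original law. We also average over $Y$ under $\mathsf S$.

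Let $v_j$ be the level-$j$ cell on the marked path, with center $x_j$, and let $Z=x_n$. Because $\varphi(y)r(z)=\kappa(y\mid z)$, the centers form the original Gaussian random walk under $\mathsf S$. Given this walk, $Y\sim\mathcal N(\rho Z,\sigma^2)$. Consequently, given $x_j$, the vector $Y$ has density $p_{v_j}$, which is Gaussian with covariance $\sigma^2+e^{-2\tau_j}\rho^2$. It follows that

$$g_{v_j}=G_j+\tfrac12(|Y|^2-X_j),\qquad G_j=-\tfrac12\sum_i\log\big(e^{-2a_i}+(1-e^{-2a_i})e^{-2\tau_j}\big),$$

where $|Y|^2$ and each $X_j$ have the $\chi^2_d$ law. Each argument of the logarithm lies between $e^{-2\min(a_i,\tau_j)}$ and twice that value. Hence $|G_j-\Lambda_a(\tau_j)|\le d/2$. Also $G_n=K$, so

$$\mathbb E_{\mathsf S}|\log r(Z)-K|\le\sqrt{2d}. \tag{6}$$

Let $\mathcal E$ be the event that $|Y|^2,X_1,\dots,X_{n-1}$ are all at most $\Delta$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, we have $\mathsf S(\mathcal E^c)\le n2^{d/2}e^{-\Delta/4}$. On $\mathcal E$, inequality (2) gives $|g_{v_j}-j\Delta|\le2\Delta$ for $0<j<n$. So on $\mathcal E$ the marked leaf is reached, and also $r(Z)\le e^{K+\Delta/2}$.

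Condition on $Y$ and the marked path. The leaves that branch off at level $j$ contribute at most $e^{g_{v_j}-\lambda_j}$ to the mean of $W$. This bound equals $1$ for $j=0$. If the marked leaf is reached, it is at most $e^{-\Delta}$ for $0<j<n$. In that case,

$$\mathbb E_{\mathsf S}[W\mid Y,\text{marked path}]\le e^{-K}r(Z)+2. \tag{7}$$

Let $\mathcal G$ be the event that the marked leaf is reached and $W\le e^\Delta$. Then $\alpha=\mathsf S(\mathcal G\mid Y)$. By (7) and Markov's inequality, the probability of the correction step is

$$\varepsilon:=\mathbb E(1-\alpha)\le n2^{d/2}e^{-\Delta/4}+3e^{-\Delta/2}\le e^{-\Delta/8}.$$

By (6), (7) and Jensen's inequality, we also have

$$\mathbb E[V\log V]=\mathbb E_{\mathsf S}[\mathbf 1_{\mathcal G}\log W]\le\mathbb E_{\mathsf S}\log\big(3+e^{-K}r(Z)\big)\le\log4+\sqrt{2d}. \tag{8}$$

**Bound the runtime.** Under the original law of a cascade, each cell $v$ satisfies $\mathbb E[e^{g_v}\mid Y]=1$. By Markov's inequality, the expected number of retained cells at level $j$, given $Y$, is at most $e^{\lambda_j-(j-2)\Delta}\le e^{5\Delta}$. Searching one cascade thus opens at most $ne^{9\Delta}$ draws on average.

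PFR is used with probability $\alpha$, and it then examines at most $e^\Delta/\alpha+1$ cascades on average. By Wald's identity, it contributes at most $2ne^{10\Delta}$ to $\mathbb EN$.

The correction step chooses $B$ with overall probability $(Q-\nu)(B)$. It then needs $P(B)\sup_Br/(Q-\nu)(B)$ draws on average. After averaging over $Y$, its contribution is at most

$$\sum_BP(B)\int\sup_{z\in B}\kappa(y\mid z)\,dy\le\int\sup_{\|x\|_\infty\le1}\varphi(\xi+x)\,d\xi=\Big(1+\frac2{\sqrt{2\pi}}\Big)^d\le2^d. \tag{9}$$

For the first inequality, fix $z_0\in B$ and substitute $\xi=\sigma^{-1}(y-\rho z_0)$. The bound follows because $\|\sigma^{-1}\rho\|\le e^K$ and $B$ has diameter $e^{-K}$. In total,

$$\mathbb EN\le2ne^{10\Delta}+2^d\le e^{12\Delta}\le e^t.$$

**Bound the codelength.** A leaf of the $k$-th cascade costs at most $\log|\mathcal H|+K+2\log k+C$. Given $Y$, the law on cascades that PFR targets has KL divergence $D$ from the proposal, where

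$$\alpha D=\mathbb E[V\log V\mid Y]-\alpha\log\alpha .$$

By (8) and the bound $\mathbb E\log k\le D+2$, the cascade step contributes at most $K+\log|\mathcal H|+C\sqrt d$ to $\mathbb E\ell$.

In the correction step, the cost is at most $-\log P(B)+2\log k+C$. Since the output $Z$ lies in $B$,

$$-\log P(B)\le dK+\tfrac d2\log(2\pi d)+\tfrac12(|Z|+1)^2 .$$

The overall law of $Z$ is $P$. By the Cauchy–Schwarz inequality, this term contributes at most $C\sqrt\varepsilon\,d(K+d)=O(1)$. Using $\log k\le\sqrt k$ and (9), the index contributes at most $2\sqrt{\varepsilon2^d}=O(1)$. Therefore

$$s\le\log|\mathcal H|+C\sqrt d .$$

Together with (5), this proves the first statement. If the receiver knows the multiset of the $a_i$, a single header suffices, which proves the second. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.3

**Theorem 3.1.** Theorem 4.1 gives the upper bound for all rotations. It remains to prove the lower bound for $O=I$.

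If $K\le d^2t$, the lower bound follows from $s\ge0$. Otherwise $K\ge2d$ and $d\log d\le t$. The worst-case overhead is at least the average overhead $s$ for $A$ uniform on $\mathcal A$. Jensen's inequality gives $\mathbb E\log N\le t$.

If $s\ge t$, then $s\ge d\log K$, which already exceeds the claimed bound. If $s<t$, Theorem 3.2 gives

$$s\ge m\log\frac K{3Cd^2t}\ge m\log\Big(1+\frac K{d^2t}\Big)-m\log(6C). \qquad ∎$$

**Corollary 3.3.** Parts 1 and 2 follow by substitution in Theorem 3.1, using that $s^\star$ is nonincreasing in $t$.

For part 3, take $d=\lfloor c_1\sqrt{K/t}\rfloor$, with $c_1$ a small constant. The assumed range of $t$, with $c\le c_1^2/4$, ensures that $d\ge2$ and $t\ge Cd\log K$. The ratio $K/(d^2t)$ lies between $c_1^{-2}$ and $4c_1^{-2}$. For $c_1$ small enough, Theorem 3.1 gives $s^\star=\Theta(d)$. The final assertion follows from this and from monotonicity in $t$. ∎
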